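# Fourth-Order Convergence of a Predictor-Corrector Smoothing Method for Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engelke and Kanzow proved that their smoothing method for linear programs, based on the minimum function, reduces the smoothing parameter quadratically if the iterates converge to a strictly complementary solution. Under this hypothesis, and for an Armijo constant $\sigma<1/2$, we show that the unchanged method has Q-order exactly four. Its limit is the analytic center of the solution set, which need not be a singleton. We also answer their two open questions on local convergence. First, their theorem extends to the Fischer-Burmeister function for $\sigma<1/2$, and there are counterexamples for every $\sigma\ge 1/2$. Second, the hypothesis on the iterates can fail: with a wide neighbourhood, the method converges only linearly on a strictly feasible program in four variables. For the minimum function, $\sigma<1/2$, strictly feasible programs and starting points satisfying the linear equations, every infinite run satisfies the hypothesis if the neighbourhood is narrow enough, or if a safeguard is added that acts only finitely often.

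**Key Words.** Linear programs, smoothing method, predictor-corrector method, order of convergence, Fischer-Burmeister function, analytic center.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank, and let $b\in\mathbb R^m$, $c\in\mathbb R^n$. The linear program

$$\min c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0\tag{1}$$

and its dual are solved by $x$ and $(\lambda,s)$ exactly when $w=(x,\lambda,s)$ satisfies

$$A^T\lambda+s=c,\quad Ax=b,\quad x\ge0,\quad s\ge0,\quad x^Ts=0.\tag{2}$$

Smoothing methods [2, 13, 16] express (2) as a nonsmooth equation $\Phi(w)=0$. They apply Newton steps to smooth approximations $\Phi_\tau$ while driving $\tau$ to zero, and their iterates may have negative components.

Early local results, such as those of Burke and Xu [1], rest on assumptions that force the solution to be unique. Engelke and Kanzow [6], building on Tseng [20], avoided this restriction. Their method combines a Jacobian smoothing predictor [3] with a damped Newton corrector and maintains $\|\Phi_{\tau_k}(w^k)\|\le\beta\tau_k$. Their main result [6, Theorem 5.8] is the estimate $\tau_{k+1}=O(\tau_k^2)$. It assumes that $\Phi$ is built from the minimum function, that $w^0$ satisfies the linear equations, that $\beta$ exceeds an explicit constant, and that the iterates converge to a strictly complementary solution. They conjectured the same result for the Fischer-Burmeister function [9], and they asked whether the last assumption holds automatically.

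The later variants [7, 8] are also proved to converge quadratically, as is the method of Huang, Qi and Sun [11] for monotone problems under strict complementarity. Order two is likewise the classical result for the Mizuno-Todd-Ye interior-point method, which also solves two linear systems per iteration [14, 22]. Faster convergence has been obtained by adding steps: Tang, Zhou and Zhang [18] reach order three for weighted complementarity problems, and the procedures in [12, 21] terminate finitely. Dai, Diao, Liu and Zhang [4] recently proved a polynomial complexity bound for a different smoothing method. We know of no earlier fourth-order result for a smoothing method on linear programs with multiple solutions, and of no answer to the two questions.

We prove the following for infinite runs of the method in [6], where $\sigma$ denotes the Armijo constant.

* **Exact order.** Take the minimum function and $\sigma<1/2$, and let the iterates converge to a strictly complementary solution. Then $\tau_{k+1}/\tau_k^4$ stays between two positive constants (Theorem 4.5). No extra condition on $w^0$ or $\beta$ is needed. Under the original assumptions, with any $\sigma$, the order is at least three (Theorem 4.1).
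* **The conjecture.** It is true for $\sigma<1/2$ (Theorem 4.6). It is false for every $\sigma\ge1/2$ and suitable other parameters (Theorem 6.2).
* **The assumption on the iterates.** It is not automatic, and without it convergence can be linear (Theorem 6.1). For the minimum function and $\sigma<1/2$ it can hold only on strictly feasible programs (Theorem 5.2). On these, if $w^0$ satisfies the linear equations, it holds for $\beta$ below a data-dependent threshold (Theorem 5.4), and for every $\beta$ after a simple safeguard is added (Theorem 5.5).

The order four arises because the corrector leaves a residual of size $\tau^2$, and the next predictor multiplies this residual by another factor of size $\tau^2$.

Section 2 collects estimates for the two Newton systems, and Section 3 recalls the algorithm. The rates are proved in Section 4. Section 5 treats convergence of the iterates, Section 6 contains the counterexamples, and Section 7 concludes.

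Norms are Euclidean. Products, quotients, roots, minima and inequalities of vectors are taken componentwise, and a scalar in such a formula stands for a constant vector. We write $f\asymp g$ if $f=O(g)$ and $g=O(f)$. The letter $C$ denotes a constant that may change from line to line. The solution set of (2) is $\mathcal S$. The program is *strictly feasible* if the linear equations in (2) have a solution with $x,s>0$.

## 2 Smoothing Functions and Newton Systems

Let $\varphi_\tau(p,q):=p+q-r_\tau(p,q)$ and $\varphi:=\varphi_0$, where

$$r_\tau(p,q):=\sqrt{(p-q)^2+4\tau^2}\qquad\text{or}\qquad r_\tau(p,q):=\sqrt{p^2+q^2+2\tau^2}.$$

The first choice gives the *minimum function* $\varphi=2\min\{p,q\}$, and the second gives the *Fischer-Burmeister function*. Put $\chi:=4$ and $\chi:=2$, respectively, and $\kappa:=\sqrt{\chi n}$. Define

$$\Phi_\tau(w):=\big(A^T\lambda+s-c,\ Ax-b,\ \varphi_\tau(x,s)\big),\qquad \Phi:=\Phi_0 .$$

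Both functions satisfy

$$|\varphi_\tau-\varphi|\le 2\tau^2/r_0,\qquad |\min\{p,q\}|\le2|\varphi(p,q)|,\qquad |\varphi(p,q)|\le2|q|\ \text{ if }p\ge0,\tag{3}$$

$$\|\Phi_\tau(w)-\Phi_t(w)\|\le\kappa|\tau-t|.\tag{4}$$

For the middle inequality in the Fischer-Burmeister case, note that $\varphi\le\min\{p,q\}$, and that $\varphi=2pq/(p+q+r_0)$ for $p,q>0$.

Let $\mathcal F$ be the affine space defined by the linear equations in (2), and let $\mathcal L$ be the parallel subspace. Both have dimension $n$. On these spaces $s$ determines $\lambda$, so we usually omit $\lambda$.

An *orientation* chooses, for each $i$, either $(p_i,q_i):=(x_i,s_i)$ or $(p_i,q_i):=(s_i,x_i)$. Since $\varphi_\tau$ is symmetric, we may work with $(p,q)$ instead of $(x,s)$. In every orientation,

$$\xi^T\eta=0\qquad\text{for all }(\xi,\eta)\in\mathcal L.\tag{5}$$

Let $\tau>0$ and $r:=r_\tau(p,q)$. The vectors $D_p,D_q$ of partial derivatives of $\varphi_\tau$ at $(p_i,q_i)$ have entries in $(0,2)$, and $\Phi_\tau'(w)$ is nonsingular [6, Proposition 2.6]. The *predictor point* and the *Newton point* of $(w,\tau)$ are

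$$\tilde w:=w-\Phi_\tau'(w)^{-1}\Phi(w),\qquad w^+:=w-\Phi_\tau'(w)^{-1}\Phi_\tau(w).$$

Both lie in $\mathcal F$, and direct calculation gives

$$D_p(\tilde p-p)+D_q\tilde q=D_qq-\varphi(p,q),\tag{6}$$

$$D_pp^++D_qq^+=\chi\tau^2/r.\tag{7}$$

For the minimum function, set $u:=p-\varphi_\tau/2$ and $v:=q-\varphi_\tau/2$. Then $u,v>0$, $uv=\tau^2$, $D_p=2v/r$ and $D_q=2u/r$. Thus (7) reads $p^+/u+q^+/v=2$. With $h:=\big((p^+-q^+)-(p-q)\big)/r$ we obtain

$$p^+=u(1+h),\qquad q^+=v(1-h),\qquad p^+q^+=\tau^2(1-h^2).\tag{8}$$

By (5), every $(p',q')\in\mathcal F$ also satisfies

$$\|(p^+-p')/u\|^2+\|(q^+-q')/v\|^2=\|2-p'/u-q'/v\|^2.\tag{9}$$

As in [20] and [6, Lemma 5.5], we estimate steps by comparing their endpoints with a nearby point of $\mathcal F$. Two facts from linear algebra are needed.

**Lemma 2.1** *Let $D_p,D_q>0$, $(\xi,\eta)\in\mathcal L$ and $g:=D_p\xi+D_q\eta$. Then*

*(a) $\big\|\sqrt{D_p/D_q}\,\xi\big\|^2+\big\|\sqrt{D_q/D_p}\,\eta\big\|^2=\big\|g/\sqrt{D_pD_q}\big\|^2$;*

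*(b) $\|(\xi,\eta)\|\le C\|g/\min\{D_p,D_q\}\|$, with $C$ depending only on $A$.*

**Proof.** Part (a) follows from (5). Part (b) does not depend on the orientation, so assume $A\xi=0$ and $\eta\in\operatorname{range}A^T$. With $W:=\operatorname{diag}(D_q/D_p)$ and $\Pi:=A^T(AWA^T)^{-1}AW$, we have

$$\eta=\Pi(g/D_q),\qquad \xi=(I-\Pi^T)(g/D_p).$$

By the theorem of Stewart [17] and Todd [19], $\|\Pi\|$ is bounded uniformly over all positive diagonal matrices $W$. □

**Lemma 2.2** *There is $\varepsilon_0>0$ such that, for every orientation and every $(p,q)\in\mathcal F$ with $\|q\|\le\varepsilon_0$, some $(\bar p,0)\in\mathcal F$ satisfies $\|\bar p-p\|\le C\|q\|$.*

**Proof.** The image of $\mathcal F$ under $(p,q)\mapsto q$ is an affine space. If it misses the origin, it has positive distance from it. Otherwise it equals the image of $\mathcal L$, and a linear right inverse gives $(\xi,q)\in\mathcal L$ with $\|\xi\|\le C\|q\|$. Take $\bar p:=p-\xi$. There are only finitely many orientations. □

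Our first estimate of the predictor requires no strict complementarity.

**Lemma 2.3** *Let $\varphi$ be the minimum function and $\tau>0$. Let $w\in\mathcal F$ be oriented so that $p\ge q$, and suppose $\|q\|\le\varepsilon_0$. Then $\Delta w:=\tilde w-w$ satisfies*

$$\|\Delta w\|\le C\|q\|,\qquad 2\tilde q=D_p(\Delta q-\Delta p),\qquad (p-q)^2D_p\le2\tau^2,\tag{10}$$

*where $C$ depends only on $A,b,c$.*

**Proof.** Since $D_p+D_q=2$ and $\varphi=2q$, the right-hand side of (6) is $-D_pq$. This gives the identity in (10). With $\bar p$ from Lemma 2.2 it also gives

$$D_p(\tilde p-\bar p)+D_q\tilde q=D_p(p-\bar p-q).$$

Because $D_p\le D_q$, Lemma 2.1(b) yields the bound on $\Delta w$. The last inequality follows from $D_p=4\tau^2/(r(r+p-q))$. □

The remaining estimates cover both functions.

**Lemma 2.4** *Fix $M>0$. If $\|q\|\le M\tau$ and $p\ge-M\tau$, then*

$$r\asymp|p|+\tau,\qquad D_p\asymp\tau^2/r^2,\qquad D_q\asymp1.\tag{11}$$

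*If, in addition, $w\in\mathcal F$ and $\tau$ is small, then $|p^+|\le Cr$ and $|q^+|\le C\tau^2/r$.*

**Proof.** The estimate for $r$ is clear. Put $z:=p-q$ for the minimum function and $z:=p$ otherwise. Then $D_p=(r-z)/r$ and $(r-z)(r+z)\asymp\tau^2$. Since $z\ge-2M\tau$, we have $r+z\asymp r$, which proves the estimate for $D_p$. For the minimum function, $D_q=(r+z)/r$. In the other case, $D_q=1-q/r$ and $|q|/r\le M/\sqrt{M^2+2}$. This proves (11).

Take $\bar p$ from Lemma 2.2, so that $|\bar p|\le Cr$. By (7),

$$D_p(p^+-\bar p)+D_qq^+=\chi\tau^2/r-D_p\bar p,$$

and the $i$-th component on the right is $O(\tau^2/r_i)$. Lemma 2.1(a) gives

$$\|(\tau/r)(p^+-\bar p)\|+\|(r/\tau)q^+\|=O(\tau),$$

which implies both bounds. □

Given an orientation and constants $0<\delta\le M$, we call $(w,\tau)$ *regular* if

$$\delta\le p\le M\qquad\text{and}\qquad\|\Phi_\tau(w)\|\le M\tau .$$

All statements on regular pairs are meant for sufficiently small $\tau$, with thresholds and constants that may depend on $\delta$ and $M$. At a regular pair, (3) and (4) give $q=O(\tau)$. Hence $D_p\asymp\tau^2$ and $D_q\asymp1$, and Lemma 2.1(a) becomes

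$$\tau^2\|\xi\|+\|\eta\|=O(\|D_p\xi+D_q\eta\|)\qquad\text{for }(\xi,\eta)\in\mathcal L.\tag{12}$$

**Lemma 2.5** *If $(w,\tau)$ is regular and $w\in\mathcal F$, then*

$$\|\tilde q\|=O(\tau^2\|q\|+\|q\|^2),\qquad \|\tilde p-p\|=O(\|q\|+\|q\|^2/\tau^2).$$

**Proof.** The right-hand side of (6) is $-D_pq$ for the minimum function. For the Fischer-Burmeister function it is

$$q^2\Big(\frac1{r_0+p}-\frac1r\Big).$$

In both cases $D_p(\tilde p-\bar p)+D_q\tilde q=O(\tau^2\|q\|+\|q\|^2)$, with $\bar p$ from Lemma 2.2. Now apply (12). □

When $\|q\|\asymp\tau$, the Fischer-Burmeister predictor step can have length of order one. This is the obstacle to transferring the proof in [6] to that function.

## 3 Predictor-Corrector Smoothing Method

Call $(w,\tau)$ *admissible* if $\|\Phi_\tau(w)\|\le\beta\tau$. The following is Algorithm 3.1 of [6] with termination tolerance zero.

**Algorithm 3.1**

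*(S.0) Choose $\beta>0$, $\rho,\sigma\in(0,1)$ and an admissible pair $(w^0,\tau_0)$ with $\tau_0>0$. Set $k:=0$.*

*(S.1) Stop if $\Phi(w^k)=0$.*

*(S.2) (Predictor) Let $\tilde w^k$ be the predictor point of $(w^k,\tau_k)$. Stop if $\Phi(\tilde w^k)=0$. The predictor is* accepted *if $(\tilde w^k,\tau_k)$ and $(\tilde w^k,\rho\tau_k)$ are admissible. In that case set $\hat w^k:=\tilde w^k$ and $\hat\tau_k:=\rho^\ell\tau_k$, where $\ell$ is maximal such that $(\tilde w^k,\rho^j\tau_k)$ is admissible for $j=0,\dots,\ell$. Otherwise set $\hat w^k:=w^k$ and $\hat\tau_k:=\tau_k$.*

*(S.3) (Corrector) Let $\hat w^k+\Delta\hat w^k$ be the Newton point of $(\hat w^k,\hat\tau_k)$. Let $\hat t_k$ be the largest $t\in\{1,\rho,\rho^2,\dots\}$ with*

$$\|\Phi_{\hat\tau_k}(\hat w^k+t\Delta\hat w^k)\|^2\le(1-2\sigma t)\|\Phi_{\hat\tau_k}(\hat w^k)\|^2,\tag{13}$$

*and set $w^{k+1}:=\hat w^k+\hat t_k\Delta\hat w^k$. Set $\tau_{k+1}:=(1-\gamma_k)\hat\tau_k$, where $\gamma_k\in\{1,\rho,\rho^2,\dots\}$ is maximal such that $(w^{k+1},\tau_{k+1})$ is admissible.*

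*(S.4) Increase $k$ by one and return to (S.1).*

We use the following results from [6, Sections 3 and 4].

**Proposition 3.2** *The algorithm is well defined, and all pairs $(w^k,\tau_k)$ and $(\hat w^k,\hat\tau_k)$ are admissible. If an infinite run has an accumulation point, then $\tau_k\to0$ and every accumulation point solves (2).*

Once an iterate lies in $\mathcal F$, all later ones do. Also, $\gamma_k=1$ only if $\Phi(w^{k+1})=0$. In all other cases,

$$(1-\rho)\hat\tau_k\le\tau_{k+1}\le\hat\tau_k\le\tau_k.\tag{14}$$

The next lemma relates $\hat\tau_k$ to the residual at the predictor point.

**Lemma 3.3** *Let $E_k:=\|\Phi(\tilde w^k)\|>0$.*

*(a) If the predictor is accepted, then $\hat\tau_k\ge E_k/(\beta+\kappa)$.*

*(b) Let $E_k\le\beta\rho\tau_k/2$. Suppose that $\beta\ge2\kappa$ or that $r_0(\tilde x^k,\tilde s^k)\ge4\sqrt n\,\tau_k/\beta$. Then the predictor is accepted and $\hat\tau_k\le2E_k/(\beta\rho)$.*

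**Proof.** Part (a) follows from admissibility and (4). In (b), either (4) or (3) gives $\|\Phi_t(\tilde w^k)\|\le E_k+\beta t/2$ for $0<t\le\tau_k$. So $(\tilde w^k,t)$ is admissible for all $t\in[2E_k/\beta,\tau_k]$. This interval contains $\tau_k$ and $\rho\tau_k$, and it cannot contain $\rho\hat\tau_k$. □

We also need that a short corrector step is undamped, although the Jacobians may approach a singular matrix.

**Lemma 3.4** *Let $\sigma<1/2$. There is $\varepsilon_1>0$ such that $\hat t_k=1$ whenever $(\hat w^k,\hat\tau_k)$ is regular and $\|w^{k+1}-\hat w^k\|\le\varepsilon_1$. The point $\hat w^k$ need not lie in $\mathcal F$.*

**Proof.** Drop the hats and indices, and put $R:=\|\Phi_\tau(w)\|$. Write $\Delta w$ as the sum of a vector of size $O(R)$ that corrects the linear equations and a vector in $\mathcal L$. Applying (12) to the latter gives

$$\tau^2\|\Delta p\|+\|\Delta q\|=O(R).$$

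Let $t\in(0,1]$ satisfy $t\|\Delta w\|\le\varepsilon_1/\rho$, where $\varepsilon_1\le\rho\delta/2$. On the segment from $w$ to $w+t\Delta w$ we have $p\ge\delta/2$ and $q=O(\tau)$. There, for both functions,

$$\partial_{pp}\varphi_\tau=O(\tau^2),\qquad\partial_{pq}\varphi_\tau=O(\tau),\qquad\partial_{qq}\varphi_\tau=O(1).$$

Taylor's formula yields

$$\|\Phi_\tau(w+t\Delta w)-(1-t)\Phi_\tau(w)\|\le Ct^2(\tau^2\|\Delta p\|^2+\|\Delta q\|^2)\le\theta tR,$$

where $\theta=O(\varepsilon_1)$. Choose $\varepsilon_1$ so that $\theta^2\le1-2\sigma$. Then $(1-t+\theta t)^2\le1-2\sigma t$ on $(0,1]$, so $t$ satisfies (13). If $\hat t_k<1$, this applies to $t=\hat t_k/\rho$ and contradicts the maximality of $\hat t_k$. □

## 4 Cubic and Quartic Convergence

We begin with an estimate that assumes neither convergence nor boundedness of the iterates and holds for all parameter values.

**Theorem 4.1** *Let $\varphi$ be the minimum function and $\delta_k:=\min_i|x_i^k-s_i^k|$. There are $C,\bar\tau>0$, depending only on $A,b,c,\beta,\rho$, such that in every infinite run*

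$$\delta_k^2\,\tau_{k+1}\le C\tau_k^3\qquad\text{whenever }w^k\in\mathcal F\text{ and }\tau_k\le\bar\tau.$$

*In particular, $\tau_{k+1}=O(\tau_k^3)$ if $w^0\in\mathcal F$, $\tau_k\to0$ and $\liminf_k(x_i^k+s_i^k)>0$ for all $i$.*

**Proof.** Orient $w^k$ so that $p\ge q$. Then $2\|q\|\le(\beta+\kappa)\tau_k$, so Lemma 2.3 applies if $\bar\tau$ is small.

Let $K$ be a large constant. If $\delta_k\le K\tau_k$, the claim follows from $\tau_{k+1}\le\tau_k$. Otherwise (10) gives $\tilde p-\tilde q\ge\delta_k/2\ge K\tau_k/2$ and

$$E_k=2\|\tilde q\|\le C\tau_k^3/\delta_k^2\le C\tau_k/K^2,$$

with $C$ independent of $K$. For large $K$, Lemma 3.3(b) therefore gives $\tau_{k+1}\le2E_k/(\beta\rho)$.

The last assertion follows from $|x^k-s^k|=x^k+s^k-2\min\{x^k,s^k\}$ and $\min\{x^k,s^k\}=O(\tau_k)$. □

The hypotheses of [6, Theorem 5.8] thus already give order three. For the rest of this section we assume the following.

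**Assumption 4.2**

*(a) The Armijo constant satisfies $\sigma<1/2$.*

*(b) The run is infinite, and $w^k$ converges to a point $w^*$ with $x^*+s^*>0$.*

By Proposition 3.2, $\tau_k\to0$ and $w^*\in\mathcal S$. We use the orientation in which $w^*=(p^*,0)$ with $p^*>0$. By (5),

$$(p^*)^Tq=p^Tq\qquad\text{for all }(p,q)\in\mathcal F.\tag{15}$$

In particular, every solution has $q=0$.

Nothing has been assumed about the intermediate points $\hat w^k$. The next lemma shows that they stay uniformly strictly complementary.

**Lemma 4.3** *For either function there are $\delta,M$ such that, for all large $k$, the points $w^k,\hat w^k$ lie in $\mathcal F$ and the pairs $(w^k,\tau_k)$, $(\hat w^k,\hat\tau_k)$ are regular.*

**Proof.** Regularity of $(w^k,\tau_k)$ follows from $w^k\to w^*$. Suppose that no iterate lies in $\mathcal F$. Then no predictor is accepted and no unit step is taken. But then $w^{k+1}-\hat w^k=w^{k+1}-w^k\to0$, contradicting Lemma 3.4. So $w^k,\hat w^k\in\mathcal F$ for large $k$.

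By Lemma 2.5, the sequence $\{\hat w^k\}$ is bounded. Admissibility, (3) and (4) give $\min\{\hat p^k,\hat q^k\}=O(\hat\tau_k)$. Hence

$$\hat p^k\ge-C\hat\tau_k,\qquad\hat q^k\ge-C\hat\tau_k,\qquad(\hat p^k)^T\hat q^k=O(\hat\tau_k).$$

Now (15) implies $\hat q^k=O(\hat\tau_k)$, so Lemma 2.4 applies to $(\hat w^k,\hat\tau_k)$. Since $w^{k+1}$ lies between $\hat w^k$ and its Newton point,

$$|p^{k+1}|\le C(|\hat p^k|+\hat\tau_k).$$

As $p^{k+1}\to p^*>0$, the components of $|\hat p^k|$ stay away from zero. Because $\hat p^k\ge-C\hat\tau_k$, they are positive for large $k$. □

A single late unit step starts a pattern that then repeats.

**Lemma 4.4** *For either function, suppose that $\hat t_k=1$ for infinitely many $k$. Then, for all large $k$, the predictor is accepted, $\hat t_k=1$, and*

$$q^k=O(\tau_k^2),\qquad\tau_{k+1}=O(\tau_k^4).$$

**Proof.** Let $k$ be large with $\hat t_{k-1}=1$. Lemmas 4.3 and 2.4, together with (14), give $q^k=O(\hat\tau_{k-1}^2)=O(\tau_k^2)$. By Lemma 2.5,

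$$\tilde p^k-p^k=O(\tau_k^2),\qquad\tilde q^k=O(\tau_k^4).$$

Thus $E_k=O(\tau_k^4)$ by (3), and $r_0(\tilde p^k,\tilde q^k)$ is bounded away from zero. By Lemma 3.3(b), the predictor is accepted and $\tau_{k+1}\le\hat\tau_k=O(\tau_k^4)$. Moreover,

$$\|w^{k+1}-\hat w^k\|\le\|w^{k+1}-w^k\|+O(\tau_k^2)\le\varepsilon_1,$$

so $\hat t_k=1$ by Lemma 3.4. None of the constants depends on $k$, and induction completes the proof. □

We can now prove the main result.

**Theorem 4.5** *Let $\varphi$ be the minimum function and let Assumption 4.2 hold. Then, for all large $k$,*

$$\tau_{k+1}\asymp\tau_k^4 .$$

*Moreover, $w^k$ is eventually strictly feasible, and*

$$\|\Phi(w^k)\|\asymp\operatorname{dist}(w^k,\mathcal S)\asymp(x^k)^Ts^k\asymp\tau_k^2 .$$

*Hence the residual, the distance to $\mathcal S$ and the duality gap also have Q-order exactly four.*

**Proof.** Lemma 2.3 gives $\hat w^k-w^k\to0$. Hence $\hat t_k=1$ for large $k$ by Lemma 3.4, and Lemma 4.4 gives $\tau_{k+1}=O(\tau_k^4)$.

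Apply (8) to $(\hat w^k,\hat\tau_k)$. Both $u$ and $p^+=p^{k+1}$ tend to $p^*$, so $h\to0$ and

$$p^{k+1}q^{k+1}/\hat\tau_k^2\to1.\tag{16}$$

Thus $q^k>0$ and $q_i^k\asymp\tau_k^2$ for every $i$. This gives strict feasibility and the estimates for the gap and for $\|\Phi(w^k)\|=2\|q^k\|$. The distance to $\mathcal S$ is at least $\|q^k\|$. It is $O(\|q^k\|)$ because the point $(\bar p,0)$ from Lemma 2.2 has $\bar p>0$ and is therefore a solution.

For the lower bound on $\tau_{k+1}$, let $\Delta w:=\tilde w^k-w^k$. By (5),

$$\|\Delta q-\Delta p\|\ge\|\Delta q\|\ge\|q^k\|-\|\tilde q^k\|\ge\|q^k\|/2$$

for large $k$. Since $D_p\asymp\tau_k^2$, the identity in (10) shows that $E_k=2\|\tilde q^k\|$ is at least a positive multiple of $\tau_k^4$. Finally, Lemma 3.3(a) and (14) give $\tau_{k+1}\ge(1-\rho)E_k/(\beta+\kappa)$. □

The same lemmas settle the conjecture from [6] for $\sigma<1/2$.

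**Theorem 4.6** *Let $\varphi$ be the Fischer-Burmeister function and let Assumption 4.2 hold. Then the predictor is accepted for all large $k$, and $\tau_{k+1}=O(\tau_k^2)$. If $\hat t_k=1$ for infinitely many $k$, then $\tau_{k+1}=O(\tau_k^4)$. This is the case, in particular, if (2) has a unique solution.*

**Proof.** Suppose the predictor is rejected infinitely often. Along these indices, $w^{k+1}-\hat w^k=w^{k+1}-w^k\to0$, so Lemma 3.4 gives infinitely many unit steps. By Lemma 4.4, the predictor is then eventually always accepted, a contradiction.

Thus $\hat w^k=\tilde w^k$ for large $k$, and $\tilde p^k\ge\delta$ by Lemma 4.3. Lemma 2.5 and (3) give $E_k=O(\tau_k^2)$. Lemma 3.3(b) then gives $\tau_{k+1}=O(\tau_k^2)$.

The second assertion is Lemma 4.4. If the solution is unique, then $\hat w^k\to w^*$, because this sequence is bounded and its accumulation points solve (2). Lemma 3.4 then gives $\hat t_k=1$ for large $k$. □

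## 5 Convergence to the Analytic Center

We now ask when Assumption 4.2(b) holds. Throughout this section, $\varphi$ is the minimum function and $\sigma<1/2$.

We recall some standard facts on strictly feasible programs [13, 15]. For $\tau>0$, the mapping $\Phi_\tau$ has a unique zero $w(\tau)$, the point of the central path with $xs=\tau^2$. It depends continuously on $\tau$. As $\tau\downarrow0$, it converges to the analytic center $w^c$ of $\mathcal S$, which is strictly complementary.

Orient so that $w^c=(p^c,0)$, and let $T:=\{d\mid(d,0)\in\mathcal L\}$. Then $p^c$ is the only positive vector with $(p^c,0)\in\mathcal F$ and $1/p^c\perp T$. Applying (5) to $(p-p^c,q)$ and to $(p-p^c+d,q)$ gives

$$q\perp T\qquad\text{for all }(p,q)\in\mathcal F.\tag{17}$$

Near $w^c$, the corrector behaves like Newton's method for the analytic center. Gonzaga and Tapia [10] used the corresponding idea for an interior-point method.

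**Lemma 5.1** *Let the program be strictly feasible. If $w\in\mathcal F$ is close to $w^c$ and $\tau>0$ is small, then*

$$\|w^+-w^c\|\le C(\|w-w^c\|^2+\tau^2).$$

**Proof.** The image of $\mathcal L$ under $(\xi,\eta)\mapsto\eta$ lies in $T^\perp$ and has dimension $n-\dim T$, so it equals $T^\perp$. Hence $(f,1/p^c)\in\mathcal L$ for some $f$. The point $(p',q'):=(p^c+\tau^2f,\ \tau^2/p^c)$ lies in $\mathcal F$ and satisfies

$$\frac{p'}u+\frac{q'}v-2=\frac{(u-p^c)^2}{up^c}+\frac{\tau^2f}u .$$

Since $u-p^c=O(\|w-w^c\|+\tau)$, the claim follows from (9). □

**Theorem 5.2**

*(a) Under Assumption 4.2, the program is strictly feasible, $w^*=w^c$, and $\|w^{k+1}-w^c\|=O(\|w^k-w^c\|^2)$.*

*(b) Let the program be strictly feasible and $\bar\beta>0$. There is $\varepsilon>0$ such that an infinite run with $\beta\le\bar\beta$ converges to $w^c$ if, for some $k$, we have $w^k\in\mathcal F$, $\|w^k-w^c\|\le\varepsilon$ and $\tau_k\le\varepsilon$.*

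**Proof.** Put $e_k:=\|w^k-w^c\|$. For $w^k\in\mathcal F$ close to $w^c$, Lemma 2.3 gives $\|\hat w^k-w^c\|\le Ce_k$.

(a) Strict feasibility was shown in Theorem 4.5. By (16) and (17), the vector $1/p^*=\lim q^{k+1}/\hat\tau_k^2$ is orthogonal to $T$. Hence $w^*=w^c$. Since $\hat\tau_k=O(\tau_k^4)=O(\|q^k\|)=O(e_k)$, Lemma 5.1 gives $e_{k+1}=O(e_k^2)$.

(b) For small $\varepsilon$, the pair $(\hat w^k,\hat\tau_k)$ is regular, with constants independent of $\beta\le\bar\beta$. Lemma 5.1 gives $\Delta\hat w^k=O(\varepsilon)$, so $\hat t_k=1$ by Lemma 3.4. Consequently,

$$e_{k+1}\le C(e_k^2+\tau_k^2)\le(e_k+\tau_k)/2\le\varepsilon .$$

By induction, these inequalities hold for all later indices. Proposition 3.2 gives $\tau_k\to0$, and then $e_k\to0$. □

A run started at $w(\tau_0)$ with small $\tau_0$ is indeed infinite. By (5) and (10), $q\ne0$ implies $\tilde q\ne0$, and by (8) each corrector produces $q>0$. So the exact order four occurs on every strictly feasible program.

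To reach the region in Theorem 5.2(b), we use a boundedness argument of the kind found in [1].

**Lemma 5.3** *Let $w,w'\in\mathcal F$, $\tau>0$ and $\phi:=\varphi_\tau(x,s)$. Suppose that $x'-\phi/2\ge\mu$ and $s'-\phi/2\ge\mu$ for a number $\mu>0$. Then $\|w\|$ is bounded in terms of $\mu$ and upper bounds for $\tau$, $\|\phi\|$ and $\|w'\|$.*

**Proof.** The vectors $u=x-\phi/2$ and $v=s-\phi/2$ are positive, and (5) gives

$$(x'-\phi/2)^Tv+(s'-\phi/2)^Tu=n\tau^2+(x'-\phi/2)^T(s'-\phi/2).\qquad\square$$

**Theorem 5.4** *Let the program be strictly feasible, and fix $\tau_0,\rho$ and $\sigma<1/2$. There is $\beta_0>0$ such that every infinite run with $\beta\le\beta_0$ and $w^0\in\mathcal F$ converges to $w^c$, and hence has Q-order exactly four in the sense of Theorem 4.5.*

**Proof.** Take $\varepsilon$ from Theorem 5.2(b) with $\bar\beta=1$. Choose $0<\tau'\le\min\{\varepsilon,\tau_0\}$ such that $\|w(\tau)-w^c\|\le\varepsilon/2$ for $\tau\le\tau'$. Let $I:=[\rho(1-\rho)\tau',\tau_0]$.

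Apply Lemma 5.3 with a strictly feasible $w'$. For small $\beta$, it shows that the admissible pairs in $\mathcal F\times I$ form a bounded set. By compactness and uniqueness of $w(\tau)$, the supremum of $\|w-w(\tau)\|$ over these pairs tends to zero as $\beta\downarrow0$.

The distance $\|w(\tau)-w(\rho\tau)\|$ has a positive minimum on $[\tau',\tau_0]$. For small $\beta$, therefore, no predictor is accepted while $\tau_k\ge\tau'$, and in those iterations $\tau_{k+1}\ge(1-\rho)\tau_k$.

By Proposition 3.2 and boundedness, there is a first index $k$ with $\tau_k<\tau'$. It satisfies $\tau_k\in I$, so $\|w^k-w^c\|\le\varepsilon$ for small $\beta$. Now apply Theorem 5.2(b). □

The threshold $\beta_0$ depends on the data. The following modification works for every $\beta$ and involves no unknown constants.

**Safeguard.** *In (S.3), repeat the damped Newton step with $\hat\tau_k$ fixed, each time from the point just obtained, until a step has been taken with stepsize one and $\|h\|\le1/2$, where $h$ is as in (8). Call the result $w^{k+1}$, and compute $\tau_{k+1}$ as before.*

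**Theorem 5.5** *Let the program be strictly feasible, $w^0\in\mathcal F$ and $\sigma<1/2$. With the safeguard, each corrector loop is finite. Every infinite run converges to $w^c$ and eventually takes only one corrector step per iteration. Its tail is thus a run of Algorithm 3.1 to which Theorem 4.5 applies.*

**Proof.** *Step 1: each loop is finite.* Let $w^{(j)}$ be the points of one loop and $\phi^j:=\varphi_{\hat\tau_k}(x^{(j)},s^{(j)})$. Concavity of $\varphi_\tau$ gives $\phi^{j+1}\le(1-t_j)\phi^j$, where $t_j$ is the stepsize. Hence $\phi^j\le\theta_j\phi^0$ with $\theta_j\in[0,1]$.

Let $w^\circ$ be strictly feasible and put $w':=\theta_jw^{(0)}+(1-\theta_j)w^\circ$. Then

$$x'-\phi^j/2\ge\theta_j(x^{(0)}-\phi^0/2)+(1-\theta_j)x^\circ,$$

and likewise for $s'$. These lower bounds are positive uniformly in $j$, so the $w^{(j)}$ are bounded by Lemma 5.3.

The Jacobian of $\Phi_{\hat\tau_k}$ is nonsingular everywhere. By the standard theory of the damped Newton method [5], an infinite loop would converge to $w(\hat\tau_k)$, with unit steps eventually because $\sigma<1/2$. Then $h\to0$, and the loop would have stopped.

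*Step 2: the iterates are regular.* The last step of a loop has stepsize one, so

$$\|\Phi_{\hat\tau_k}(w^{k+1})\|\le\sqrt{1-2\sigma}\,\beta\hat\tau_k.$$

By (4), $\gamma_k$ is bounded away from zero, and $\tau_k\to0$. Let $h^k$ be the vector $h$ of the step that produced $w^k$. By (8),

$$p^k,q^k>0,\qquad p^kq^k=\hat\tau_{k-1}^2\big(1-(h^k)^2\big),\qquad\|h^k\|\le1/2.\tag{18}$$

The identity $(x^\circ)^Ts^k+(s^\circ)^Tx^k=(x^k)^Ts^k+(x^\circ)^Ts^\circ$ bounds $w^k$. Equation (15), with $p^c$ in place of $p^*$, gives $q^k=O(\hat\tau_{k-1}^2)=O(\tau_k^2)$. By (18), $p^k$ then stays away from zero. So $(w^k,\tau_k)$ is regular for large $k$.

*Step 3: one corrector step suffices eventually.* By Lemmas 2.5 and 3.3(b), the predictor is accepted for large $k$, with $\hat w^k-w^k=O(\tau_k^2)$ and $\beta\rho\hat\tau_k/2\le E_k=O(\tau_k^4)$. The vector $u$ of the first corrector step therefore equals $p^k+O(\tau_k^2)$.

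Let $(\bar p,0)$ be the point given by Lemma 2.2 for $w^k$. Put

$$\theta:=\hat\tau_k^2/\hat\tau_{k-1}^2,\qquad(p',q'):=(1-\theta)(\bar p,0)+\theta(p^k,q^k)\in\mathcal F.$$

Then $p'/u=1+O(\tau_k^2)$, and (18) gives $q'/v=1-(h^k)^2+O(\tau_k^2)$. By (8) and (9), the first corrector step has

$$\|h\|\le\|h^k\|^2+O(\tau_k^2)\le1/2 .\tag{19}$$

By (3) and (8), its Newton point satisfies $\|\Phi_{\hat\tau_k}(w^+)\|=O(\hat\tau_k^2)$, whereas

$$\|\Phi_{\hat\tau_k}(\hat w^k)\|\ge\beta\rho\hat\tau_k/2-O(\hat\tau_k^2).$$

So the unit step satisfies (13), and the loop ends.

Finally, (19) implies $h^k\to0$. By (17) and (18), every accumulation point $(p,0)$ satisfies $1/p\perp T$ and thus equals $w^c$. □

Any linear program can be embedded in a strictly feasible self-dual one, whose strictly complementary solutions give an optimal pair or a certificate of infeasibility [15, 23]. Theorem 5.5 applies to this embedding.

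## 6 Counterexamples

Our first example shows that Assumption 4.2(b) can fail and that fast convergence can be lost with it. Take

$$\min x_4\quad\text{s.t.}\quad5x_1+5x_2+2x_3-x_4=0,\quad x\ge0.\tag{20}$$

With $\mu:=-\lambda$, the dual slack is $s=(5\mu,5\mu,2\mu,1-\mu)$. The program is strictly feasible, and its solutions are $x=0$, $\mu\in[0,1]$.

**Theorem 6.1** *Let $\varphi$ be the minimum function, $\rho\in(0,1)$ and $\sigma<1/2$. For every sufficiently large $\beta$ and every $\tau_0\in(0,1/\beta]$, there is a nonempty relatively open set of starting points in $\mathcal F$ from which the run of Algorithm 3.1 on (20) is infinite and satisfies*

$$x^k\to0,\qquad s^k\to(0,0,0,1),\qquad\tau_{k+1}\asymp\beta^{-2}\tau_k\quad(k\ge1).$$

*Thus the limit is not strictly complementary, and the rate is linear.*

**Proof.** Let $J:=\{1,2,3\}$ and $z:=x-s$. The numbers $x_1,x_2,x_4,s_3$ are coordinates on $\mathcal F$, and $(x,s_J)$ depends linearly on them. For $s_3>0$, put

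$$\omega:=s_3,\qquad\pi:=(x_1,x_2,x_4)/s_3,\qquad\pi^*:=(2,2,0).$$

*Step 1: a limiting map.* Given $\pi$ near $\pi^*$, take the corresponding point with $\omega=1$. Define $(x',s')\in\mathcal F$ by

$$x'_J+s'_J=|z_J|,\qquad x_4'=0.\tag{21}$$

This system is nonsingular, since $x'_J$ is orthogonal to $(5,5,2)$ and $s'_J$ is parallel to it. With $z':=x'-s'$, put

$$G(\pi):=\big(z_3'/|z_1'|,\ z_3'/|z_2'|,\ 0\big).$$

At $\pi^*$ we have $x=(2,2,-10,0)$, $s_J=(\frac52,\frac52,1)$ and $z_J<0$. For nearby $\pi$ with $\pi_3=0$, the solution of (21) is therefore $x'=-x$, $s'=s$. Hence $z'_J=(-\frac92,-\frac92,9)$ at $\pi^*$, the map $G$ is smooth near $\pi^*$, and

$$G_i(\pi_1,\pi_2,0)=\frac{\frac52(\pi_1+\pi_2)-1}{\pi_i+\frac52}\qquad(i=1,2).$$

Thus $G(\pi^*)=\pi^*$. The Jacobian at $\pi^*$ has last row zero and leading block $\frac19\begin{pmatrix}1&5\\5&1\end{pmatrix}$, so its eigenvalues are $\frac23$, $-\frac49$ and $0$.

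In a suitable norm, $G$ maps a small closed ball $U$ around $\pi^*$ into its interior. We choose $U$ so small that the following hold on it:

$$z_J<0,\qquad x_3<0,\qquad x'_1<0,\qquad z_1',z_2'<0<z_3'.$$

*Step 2: an invariant set.* Consider pairs $(w,\tau)$ with

$$w\in\mathcal F,\qquad\pi\in U,\qquad0<\omega\le\tau/\sqrt\beta,\qquad\tau\le1/\beta.\tag{22}$$

Below, $o(1)$ refers to $\beta\to\infty$, uniformly over (22), and implied constants do not depend on $\beta$. Since $\kappa=4$, such pairs satisfy $\|\Phi_\tau(w)\|\le5\tau$ for large $\beta$ and are admissible.

For $i\in J$, the predictor equation is

$$(1-z_i/r_i)\tilde x_i+(1+z_i/r_i)\tilde s_i=|z_i|(1-|z_i|/r_i),$$

where $z_i/r_i=o(1)$. For $i=4$, it is $2\tilde x_4=O(\tau^2)(\Delta x_4-\Delta s_4)$. After division by $\omega$, these equations converge to the nonsingular system (21). Hence

$$(\tilde x,\tilde s_J)=\omega\big((x',s'_J)+o(1)\big),\qquad E:=\|\Phi(\tilde w)\|\asymp\omega .$$

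By Lemma 3.3, the predictor is accepted, with

$$E/(\beta+4)\le\hat\tau\le2E/(\beta\rho).$$

So $\hat\tau\asymp\omega/\beta$.

In the corrector, $\hat\tau/|\tilde z_i|=o(1)$ for $i\in J$. Divide (7) by $\hat\tau^2/\omega$, and use $s_4^+=1-s_3^+/2$ in the fourth equation. In the coordinates on $\mathcal F$, the coefficient matrix tends to $2I$, and we obtain

$$(x_1^+,x_2^+,x_4^+,s_3^+)=\frac{2\hat\tau^2}{\omega}\Big(\Big(\frac1{|z_1'|},\frac1{|z_2'|},0,\frac1{z_3'}\Big)+o(1)\Big).$$

Thus the Newton point has $\pi^+=G(\pi)+o(1)\in U$ and $\omega^+\asymp\hat\tau/\beta$. It follows that $\|\Phi_{\hat\tau}(w^+)\|\le5\hat\tau$, while

$$\|\Phi_{\hat\tau}(\tilde w)\|\ge(\beta\rho/2-4)\hat\tau.$$

For large $\beta$, the unit step is therefore taken. Since $x_3^+<0$, the algorithm does not stop. By (14), the new parameter satisfies $\tau^+\asymp\hat\tau$, so $\omega^+\asymp\tau^+/\beta$ and the new pair again satisfies (22).

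By induction, $\omega_k\asymp\tau_k/\beta$ and $\tau_{k+1}\asymp\omega_k/\beta$ for all $k\ge1$. This proves the assertions for every starting pair in (22). □

All hypotheses of [6, Theorem 5.8] hold in this example except strict complementarity of the limit.

The second example shows that the restriction on $\sigma$ in Theorem 4.6 cannot be removed.

**Theorem 6.2** *Let $\varphi$ be the Fischer-Burmeister function, $\sigma\in[1/2,1)$, $0<\rho<2(1-\sigma)$ and $\beta\ge6$. Let*

$$A=(1,1,1,1),\qquad b=0,\qquad c=(3,6,28,28)^T .$$

*For small $\tau_0$, the run from $x^0=\tau_0(0,0,4,-4)^T$, $\lambda^0=0$, $s^0=c$ is infinite and converges to a strictly complementary solution, but $\tau_{k+1}=(1-\rho)\tau_k$ for all $k$.*

**Proof.** On $\mathcal F$ we have $\sum_ix_i=0$ and $s=c+\mu$, where $\mu=-\lambda$. Take $(p,q)=(s,x)$ and $\nu:=x/\tau$. Let $(\mu,\nu)$ lie in a small fixed neighbourhood of $(0,\nu^0)$, where $\nu^0=(0,0,4,-4)^T$. Then

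$$D_p=\tau^2\frac{2+\nu^2}{2s^2}+O(\tau^4),\qquad D_q=1+O(\tau),\qquad\varphi_\tau(x,s)=x+O(\tau^2).$$

Since $\|\nu^0\|<6$, the pair $(w,\tau)$ is admissible for small $\tau$.

Divide (6) and (7) by $D_q$ and sum over the components. Up to $O(\tau)$, the predictor and Newton steps change $\mu$ by

$$P(\mu,\nu):=-\frac{\sum_i\nu_i^2/s_i}{\sum_i(2+\nu_i^2)/s_i^2}\qquad\text{and}\qquad N(\mu,\nu):=\frac{\sum_i(2-\nu_i^2)/s_i}{\sum_i(2+\nu_i^2)/s_i^2},$$

respectively. Also $x^+=O(\tau^2)$ by Lemma 2.4. At $(0,\nu^0)$,

$$P=-\frac{2016}{571}<-\frac72,\qquad N=0,\qquad\partial_\mu N=-\frac{427}{571}.$$

Hence $\tilde s_1<-1/2$ throughout the neighbourhood, and the predictor is rejected.

Along the corrector direction, $s$ remains close to $c$, and $\varphi_\tau=(1-t)x+O(\tau^2)$. The unit step violates (13). Indeed, for $\sigma\ge1/2$ it would require $\Phi_\tau(w^+)=0$ and hence $x^+>0$, which is impossible. The step $t=\rho$ satisfies (13) for small $\tau$, because $(1-\rho)^2<1-2\sigma\rho$. The new point is not a solution, and $\gamma=\rho$ is accepted because $\|\nu\|$ stays below $6$ by a fixed margin. Therefore

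$$\tau_{k+1}=(1-\rho)\tau_k,\qquad\nu^{k+1}=\nu^k+O(\tau_k),\qquad\mu_{k+1}=\mu_k+\rho N(\mu_k,\nu^k)+O(\tau_k).$$

The map $\mu\mapsto\mu+\rho N(\mu,\nu)$ is a contraction in the neighbourhood, with a uniform factor $\theta<1$. Induction gives $\nu^k-\nu^0=O(\tau_0)$ and $\mu_k=O(\tau_0)$, so for small $\tau_0$ the run never leaves the neighbourhood. Moreover,

$$|\mu_{k+2}-\mu_{k+1}|\le\theta|\mu_{k+1}-\mu_k|+O(\tau_k),$$

so $\mu_k$ converges. The limit of $w^k$ has $x=0$ and $s>0$. □

Here $w^0\in\mathcal F$ and $\beta>\kappa=\sqrt8$. Thus all hypotheses of [6, Theorem 5.8] are met, apart from the choice of $\varphi$.

## 7 Concluding Remarks

For the minimum function and $\sigma<1/2$, every infinite run of the Engelke-Kanzow method that converges to a strictly complementary solution has Q-order exactly four. On strictly feasible programs, with $w^0\in\mathcal F$, such convergence is guaranteed by a narrow neighbourhood or by the safeguard. It can fail when the neighbourhood is wide.

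Three questions remain. We do not know whether the threshold $\beta_0$ in Theorem 5.4 can be chosen independently of the data. For the Fischer-Burmeister function with multiple solutions, we have proved order four only when unit steps occur infinitely often. Finally, the two penalized functions introduced in [6] are not covered by our analysis.
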